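# How Many Tokens Does Robust Attention Keep? A Sparsity Transition for Scaled and Projected Kernel Density Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Attention based on scaled and projected kernel density estimation (SPKDE) reweights its $N$ tokens by a quadratic program with a scaling factor $\beta>1$. The program is meant to suppress outliers. We ask how many tokens it leaves with nonzero weight, and find that the surviving fraction tends to zero even on clean data. For independent normalized keys on the sphere $\mathbb S^d$, the count has a sharp transition at $\beta_c=1/(1-\varepsilon)$, where $\varepsilon$ is the largest proportion of uniform noise contained in the key distribution. Below $\beta_c$, the count has order $N/\log N$. At $\beta_c$, it has order $N^{d/(d+4)}$ if the key density has nondegenerate minima. Above $\beta_c$, it is $O((\log N)^{d-1})$, and this exponent is optimal. The weights applied to the values have no such transition: given a bounded joint density of values and keys, their support is polylogarithmic for every $\beta>1$.

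## 1 Introduction

With normalized keys, softmax attention is a Nadaraya–Watson estimator built from Gaussian kernel density estimates. Han, Ren, Nguyen, Nguyen, Ghosh and Ho [1] make it robust by substituting robust density estimates. Their best variant under image attacks uses the SPKDE of Vandermeulen and Scott [2], which multiplies the usual estimate by $\beta>1$ and projects it onto the set of weighted estimates. Some weights can become exactly zero, and the corresponding tokens are then ignored by every query.

How many tokens remain? The existing theory suggests a constant fraction. When the bandwidth shrinks suitably, the SPKDE of a density $f$ converges to $\max\{\beta f-\alpha,0\}$ for a constant $\alpha$ [2], so only regions of low density are removed. In an attention layer, however, the bandwidth is set by the head dimension and stays fixed as the sequence grows. We show that the answer is then very different, and that it depends discontinuously on $\beta$. The discontinuity comes from key normalization. For uniform outliers, it occurs exactly at the choice $\beta=1/(1-\varepsilon)$ that both [1] and [2] associate with contamination level $\varepsilon$.

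**Related Work on Sparsity without a Penalty:** Polyanskiy and Wu [3] used Jensen's formula to show that the nonparametric maximum likelihood estimator of a univariate Gaussian mixture with subgaussian mixing law has $O(\log N)$ atoms. Han, Shen and Wu [4] recently obtained the worst-case optimal bound $O_P((\log N/\log\log N)^d)$ for means in a $d$-dimensional cube; see also Jiang [5]. Like [3, 4], we study an analytic function supplied by the optimality conditions. Their atoms move freely and are critical points of that function. Ours must be sample points and are only known to lie on its zero set, so we need a different counting argument. Bilyk et al. [6] proved a qualitative dichotomy for analytic energies on spheres: either the uniform measure is a minimizer, or the support of every minimizer has empty interior. We know of no earlier bound on the support of the SPKDE, and of no counterpart to our rates below and at the threshold.

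**Related Work on Quadrature and Attention:** Our lower bounds adapt the duality argument of Mhaskar, Narcowich and Ward [7] for positive quadrature. Sampling inequalities and positive rules on random nodes are studied in [8, 9, 10]. Here the target is a random signed measure, and we count the nodes of the exact optimizer. Testing against the square of a polynomial that vanishes at all nodes is a classical device in design theory [11]. Sparse attention has also been derived from compactly supported kernels [12], and softmax attention has phase transitions when its inverse temperature grows with $N$ [13]. Our kernel is fixed and everywhere positive.

## 2 SPKDE Attention from a Moment-Matching Perspective

Fix $\sigma>0$ and $\beta>1$, and let $k(x,y)=\exp(-|x-y|^2/2\sigma^2)$. For finite signed measures, write
$$\xi(p)=\int p\,d\xi,\qquad \Phi\xi=\int k(x,\cdot)\,d\xi(x),\qquad \langle\xi,\xi'\rangle=\xi'(\Phi\xi),\qquad \|\xi\|^2=\langle\xi,\xi\rangle .$$
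Thus $\|\xi\|$ is the norm of $\Phi\xi$ in the reproducing kernel Hilbert space of $k$. It vanishes only if $\xi=0$, and $\sup|\Phi\xi|\le\|\xi\|\le|\xi|$, where $|\xi|$ is the total variation.

The SPKDE weights of distinct points $z_1,\dots,z_N$ are the unique solution of
$$\min_{\omega_j\ge0,\ \sum_j\omega_j=1}\ \Big\|\frac\beta N\sum_j\delta_{z_j}-\sum_j\omega_j\delta_{z_j}\Big\|^2. \tag{1}$$
Let $\omega$ solve (1) for the keys $x_j$, and let $\omega^{\rm joint}$ solve it for the value–key pairs $(v_j,x_j)$. The attention output of [1] at a query $q$ is
$$\widehat h(q)=\frac{\sum_j\omega_j^{\rm joint}\,k(q,x_j)\,v_j}{\sum_j\omega_j\,k(q,x_j)}. \tag{2}$$
We study $K_N=\#\{j:\omega_j>0\}$ and its analogue $K_N^{\rm joint}$.

As in [1], the keys are i.i.d. and normalized. They lie on the unit sphere $\mathbb S^d\subset\mathbb R^{d+1}$, $d\ge1$, with uniform probability measure $\tau$ and geodesic distance $\rho$. We assume that their law is $\mu=f\tau$ with $f$ bounded, and set
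$$\varepsilon=\operatorname{ess\,inf}f,\qquad \beta_c=\frac1{1-\varepsilon}\in[1,\infty].$$
The empirical measure $\mu_N$ satisfies $\mathbb E\|\mu_N-\mu\|^2\le1/N$.

Constants $c,C>0$ may depend on the dimensions, $\sigma$, $\beta$ and the token distribution, and $\asymp$ means equality up to such constants. "With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$. We write $K_N=\Theta_P(a_N)$ if both $K_N/a_N$ and $a_N/K_N$ are bounded in probability. Function norms are taken on $(\mathbb S^d,\tau)$.

**Scaling as Subtraction of Uniform Noise.** Define two signed measures of total mass one:
$$\eta_N=\beta\mu_N-(\beta-1)\tau,\qquad \eta=\beta\mu-(\beta-1)\tau .$$
The density $g=\beta f-(\beta-1)$ of $\eta$ is nonnegative exactly when $\beta\le\beta_c$. Put
$$\nu_N=\sum_j\omega_j\delta_{x_j},\qquad R_N=\|\eta_N-\nu_N\|,\qquad U_N=\langle\eta_N-\nu_N,\nu_N\rangle-\Phi(\eta_N-\nu_N).$$

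**Proposition 1.** *For probability measures $\nu$ on the keys, the objective (1) equals $\|\eta_N-\nu\|^2$ plus a constant, and*
$$\|\eta_N-\nu\|^2-R_N^2=\|\nu-\nu_N\|^2+2\nu(U_N). \tag{3}$$
*Moreover, $U_N(x_j)\ge0$ for all $j$, with equality if $\omega_j>0$, and $\|U_N\|_\infty\ge R_N^2/(2\beta)$.*

*Proof.* The function $\Phi\tau$ is constant on the sphere, so $\tau$ is orthogonal to the mass-zero measure $\eta_N-\nu$. Hence $\|\beta\mu_N-\nu\|^2=\|\eta_N-\nu\|^2+(\beta-1)^2\|\tau\|^2$. Expanding the square gives (3). By definition, $\nu_N(U_N)=0$. Taking $\nu=(1-t)\nu_N+t\delta_{x_j}$ and letting $t\downarrow0$ gives $U_N(x_j)\ge0$, and therefore equality on the support. Finally, $R_N^2=-(\eta_N-\nu_N)(U_N)$ and $|\eta_N-\nu_N|\le2\beta$. ∎

## 3 The Number of Tokens that SPKDE Attention Keeps

### 3.1 A Phase Transition in the Scaling Factor

**Theorem 1.**

1. *If $1<\beta<\beta_c$, then w.h.p.*
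$$c\,\frac N{\log N}\le K_N\le C\,\frac N{\log N}.$$
2. *Let $\beta=\beta_c$. If $f-\varepsilon\asymp\rho(\cdot,Z)^\gamma$ for a nonempty finite set $Z$ and some $\gamma>0$, then*
$$K_N=\Theta_P\big(N^{d/(d+2\gamma)}\big).$$
*If instead $f=\varepsilon$ on a spherical cap, then w.h.p. $K_N\le(\log N)^{2d}$.*
3. *If $\beta>\beta_c$, then w.h.p. $K_N\le C(\log N)^{d-1}$.*

A smooth density with nondegenerate global minima has $\gamma=2$.

*Remark 1.* The following picture guides the proof. The Gaussian kernel weights moments of degree $n$ by roughly $1/n!$. The optimizer therefore matches the moments of $\eta_N$ almost exactly, up to the degree $n$ at which polynomials detect that $\eta_N$ is not positive. This takes about $n^d$ atoms. Below the threshold, negativity first appears in the largest hole between the keys, of radius about $(\log N/N)^{1/d}$. At the threshold, it appears near $Z$, once the sampling noise $(n^d/N)^{1/2}$ exceeds the margin $n^{-\gamma}$. Above the threshold, it appears at bounded degree. The surviving keys then lie on an analytic hypersurface from a compact family, which can pass through few random points.

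### 3.2 Sharpness above the Threshold

**Theorem 2.** *Let $d\ge2$ and $0<\varepsilon<1$. Suppose $f(x)$ depends only on the last coordinate of $x$. For every $\beta>\beta_c$, w.h.p.*
$$K_N\le C\Big(\frac{\log N}{\log\log N}\Big)^{d-1}.$$
*There is $\beta_1>\beta_c$ such that, for every $\beta\in(\beta_c,\beta_1)$, w.h.p.*
$$K_N\ge c\Big(\frac{\log N}{\log\log N}\Big)^{d-1}.$$

In particular, the exponent $d-1$ in Theorem 1 cannot be lowered.

### 3.3 Consequences for the Attention Layer

Values are not normalized, and this removes the first two regimes.

**Theorem 3.** *Let the pairs $(v_j,x_j)$ be i.i.d. with a bounded density on $\mathbb R^{D}\times\mathbb S^d$, where $D\ge1$. For every $\beta>1$, w.h.p.*
$$K_N^{\rm joint}\le C(\log N)^{D+d-1}.$$
*Likewise, for i.i.d. points with a bounded density on $\mathbb R^D$, the solution of (1) has w.h.p. at most $C(\log N)^{D-1}$ nonzero weights.*

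No tail assumption is needed. Thus all queries in (2) read from one polylogarithmic set of values. The second statement also covers the original Gaussian SPKDE at fixed bandwidth, since the $L^2$ projection in [2] is program (1) with $\sigma$ replaced by $\sqrt2\sigma$.

The next result gives a closed form for the denominator of (2) below the threshold. It also shows that the threshold matters for inexact solutions. Call a weight vector *$t$-optimal* if its objective in (1) is within $t$ of the minimum.

**Proposition 2.**

1. *If $\beta<\beta_c$, then w.h.p., for all $q\in\mathbb R^{d+1}$,*
$$\Big|\sum_j\omega_jk(q,x_j)-\frac\beta N\sum_jk(q,x_j)+(\beta-1)\Phi\tau(q)\Big|\le e^{-cN^{1/d}}.$$
2. *If $\beta\le\beta_c$, then w.h.p. some $(\log N)/N$-optimal vector has all entries at most $2\beta/N$.*
3. *If $\beta>\beta_c$, there are $C,\alpha>0$ with the following property. For each fixed $t\in(0,1)$, w.h.p. one set of at most $Ct^\alpha N$ keys carries weight at least $1-\sqrt t$ in every $t$-optimal vector.*

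Below the threshold, then, the program for the denominator amounts to rescaling the ordinary denominator and subtracting a function of $|q|$ alone.

**Limitations.** The results are asymptotic, for independent tokens and fixed dimension and bandwidth. For heads of dimension 64, the polylogarithmic bounds say nothing at practical sequence lengths. The support counts concern the exact minimizer, which below and at the threshold is determined by extremely small differences in the objective. Our claims about inexact solvers are limited to Proposition 2.

## 4 A Worked Example

Take von Mises–Fisher keys on $\mathbb S^2$, with $f(x)=\kappa e^{\kappa x^{(3)}}/\sinh\kappa$, where $x^{(3)}$ is the last coordinate and $\kappa>0$. Then $\varepsilon=2\kappa/(e^{2\kappa}-1)$ and $\gamma=2$. Theorems 1 and 2 give matching upper and lower bounds in all three regimes.

| Scaling factor | Order of $K_N$ |
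|---|---|
| $1<\beta<\beta_c$ | $N/\log N$ |
| $\beta=\beta_c$ | $N^{1/3}$ |
| $\beta_c<\beta<\beta_1$ | $\log N/\log\log N$ |

The value $\beta=1.4$ used in [1] is critical when $\varepsilon=2/7$, which here means $\kappa\approx1.07$. More concentrated keys lie above the threshold.

## 5 Conclusion and Future Work

At fixed bandwidth, SPKDE attention discards almost all tokens, whether or not any are corrupted. The number of keys it keeps falls from nearly linear to polylogarithmic as soon as it subtracts more uniform noise than the key distribution contains. We leave open the width of the critical window, the behavior in growing dimension, and whether the $\log\log N$ improvement of Theorem 2 holds without symmetry.

---

# Supplementary Material

Throughout, $N$ is sufficiently large.

## A Polynomial Approximation and Zero Counting

Let $\Pi_n$ be the space of polynomials of degree at most $n$ restricted to $\mathbb S^d$, so that $\dim\Pi_n\asymp n^d$. Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Set $L_n=\sum_l\chi(l/n)Z_l$, where $Z_l(x,y)$ is the reproducing kernel of the spherical harmonics of degree $l$. Then $L_n$ reproduces $\Pi_n$, and $L_n(\cdot,y)\in\Pi_{2n}$. We use the standard localization estimate ([14, Section 2.6]; Poisson summation when $d=1$): for every $s>0$,
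$$|L_n(x,y)|+n^{-1}|\nabla_xL_n(x,y)|\le C_s\,n^d(1+n\rho(x,y))^{-s}. \tag{4}$$
In particular,
$$\|p\|_\infty\le Cn^d\|p\|_1\qquad(p\in\Pi_n). \tag{5}$$

Let $\mathcal U$ be the class of functions $\lambda-\Phi\xi$, where $\lambda\in[-2\beta,2\beta]$ and $\xi$ is a signed measure on $\mathbb S^d$ with $|\xi|\le2\beta$. It contains $U_N$. On the sphere, $k(x,y)=e^{-a}e^{a\,x\cdot y}$ with $a=\sigma^{-2}$. Below, $n_0$ is a sufficiently large constant.

**Lemma 1.** *Let $n\ge n_0$, and let $\xi$ be a finite signed measure on $\mathbb S^d$.*

*(a) Every $U\in\mathcal U$ is within $n^{-n/2}$ of $\Pi_n$ in supremum norm.*

*(b) If $|\xi|\le2\beta$ and $\xi$ annihilates $\Pi_n$, then $\|\xi\|\le n^{-n/3}$.*

*(c) For $p\in\Pi_n$, we have $|\xi(p)|\le n^n\|p\|_2\|\xi\|$.*

*Proof.* Truncating the exponential series at degree $n$ changes $k$ by at most $a^{n+1}/(n+1)!$. This gives (a) and (b).

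For (c), let $Y_{li}$ be orthonormal spherical harmonics. By the Funk–Hecke formula (see [15]), $\|\xi\|^2=\sum_{l,i}\hat k_l\,\xi(Y_{li})^2$, where
$$\hat k_l=e^{-a}\,\Gamma\big(\tfrac{d+1}2\big)\big(\tfrac2a\big)^{\frac{d-1}2}I_{l+\frac{d-1}2}(a)\ \ge\ e^{-a}\big(\tfrac a2\big)^l\frac{\Gamma(\frac{d+1}2)}{\Gamma(l+\frac{d+1}2)}.$$
The inequality keeps the first term of the series for the modified Bessel function. Hence $\min_{l\le n}\hat k_l\ge n^{-2n}$, and Cauchy–Schwarz gives (c). ∎

**Lemma 2.** *If $n\ge n_0$, $U\in\mathcal U$ and $\|U\|_\infty\ge n^{-5n}$, then*
$$\tau\{|U|\le(\delta/n)^{Cn}\}\le\delta\qquad(0<\delta<1).$$

*Proof.* Let $|U|$ attain its maximum at $x_*$. For a unit vector $y\perp x_*$, put $u(\theta)=U(x_*\cos\theta+y\sin\theta)$. This extends to an entire function with $|u(\theta)|\le Ce^{2a|\cos\theta|}$. The product $u(\theta)u(-\theta)$ is even and $2\pi$-periodic, so it equals $F(1-\cos\theta)$ for an entire function $F$. We have
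$$|F(t)|\le Ce^{4a|t|},\qquad |F(0)|\ge n^{-10n}.$$

Let $t_1,\dots,t_Q$ be the zeros of $F$ in $|t|\le8$, with multiplicity. Jensen's formula on the disc of radius $n$ gives $Q\log(n/8)\le Cn+10n\log n$. Thus $Q\le Cn$.

Put $G=F/\prod_i(t-t_i)$. On $|t|=9$ we have $|G|\le|F|\le C_1$, so $|G|\le C_1$ inside that circle. Also $|G(0)|\ge n^{-10n}8^{-Q}$. The function $\log(C_1/|G|)$ is nonnegative and harmonic on $|t|<8$. Harnack's inequality therefore gives $|G|\ge n^{-Cn}$ on $[0,2]$.

Let $0<s<1$. If $1-\cos\theta$ is at distance at least $s$ from every $t_i$, where $\theta\in[0,\pi]$, then
$$4\beta|u(\theta)|\ge|F(1-\cos\theta)|\ge(s/n)^{Cn}.$$
The remaining $\theta\in[0,\pi]$ have total length at most $CQ\sqrt s$. Integrating over $y$ in polar coordinates about $x_*$ gives $\tau\{4\beta|U|<(s/n)^{Cn}\}\le Cn\sqrt s$. Take $s=\delta^2n^{-4}$ and enlarge $C$. ∎

Applying Lemma 2 with a fixed $n$ shows that for each $c_0>0$ there are $C,\alpha>0$ such that
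$$\mu\{|U|\le t\}\le Ct^\alpha\qquad(t>0,\ U\in\mathcal U,\ \|U\|_\infty\ge c_0). \tag{6}$$

The next lemma is a form of the Vapnik–Chervonenkis double-sampling argument. It holds for i.i.d. samples from any law $\mu$ on a Euclidean space.

**Lemma 3.** *Fix a Borel set $B$ and an $m$-dimensional space $V$ of Borel functions containing the constants. With probability at least $1-4/N$, every set $B\cap\{|P|\le t\}$, with $P\in V$ and $t\ge0$, that has $\mu$-measure at most $N^{-2}$ contains fewer than $7m$ sample points.*

*Proof.* Extend the sample to $N^2$ independent points. Given an offending set for the first $N$ points, all the new points avoid it with probability at least $(1-N^{-2})^{N^2}\ge1/4$.

The sets $\{P\le0\}$, $P\in V$, have VC dimension at most $m$. By Sauer's lemma, the sets in the statement cut out at most $(N^2+1)^{2m}\le N^{6m}$ subsets of the extended sample. Under a random permutation of the indices, a fixed subset of size at least $7m$ falls among the first $N$ with probability at most $N^{-7m}$. The failure probability is therefore at most $4N^{-m}$. ∎

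**Lemma 4.** *Let $n$ be deterministic, with $\log N\le n\le N$. Outside an event of probability at most $4/N$, the following holds. If some $J\in\Pi_n$ satisfies $0\le J\le1$ and $\eta_N(J)\le-1/N$, then*
$$K_N\le C\Big(\frac{n\log N}{\log n}\Big)^d.$$

*Proof.* Since $\nu_N(J)\ge0$, Lemma 1(c) gives $R_N\ge n^{-n}/N\ge n^{-2n}$. By Proposition 1, $\|U_N\|_\infty\ge n^{-5n}$. Lemma 2 with $\delta=N^{-3}$ then gives $\mu\{|U_N|\le2t\}\le N^{-2}$ for $t=N^{-C_2n}$, where $C_2\ge1$ is a constant.

Let $n'=\lceil2C_2n\log N/\log n\rceil\ge n$. By Lemma 1(a), some $P\in\Pi_{n'}$ has $\|U_N-P\|_\infty\le n^{-n'/2}\le t$. Hence
$$\operatorname{supp}\nu_N\subset\{U_N=0\}\subset\{|P|\le t\}\subset\{|U_N|\le2t\}.$$
Apply Lemma 3 with $V=\Pi_{n'}$. ∎

Finally, let $h=\max_x\min_j\rho(x,x_j)$. If $\varepsilon>0$, a union bound over a net of caps shows that w.h.p.
$$h\le C(\log N/N)^{1/d}. \tag{7}$$
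Note that $1<\beta\le\beta_c$ forces $\varepsilon>0$.

## B Lower Bounds in Theorem 1

We treat parts 1 and 2 together. In part 1, set $\gamma=0$ and let $Z$ be any single point. In both cases $g\asymp\rho(\cdot,Z)^\gamma$ almost everywhere. For a small constant $\delta>0$, take
$$n=\begin{cases}\lfloor(\delta N/\log N)^{1/d}\rfloor,&\gamma=0,\\ \lfloor(\delta N)^{1/(d+2\gamma)}\rfloor,&\gamma>0.\end{cases}$$
Constants in this section do not depend on $\delta$. Define $w(x)=(1+n\rho(x,Z))^\gamma$ and $\|p\|_w=\tau(|p|w)$. Then
$$g\le Cn^{-\gamma}w,\qquad w(x)\le w(y)(1+n\rho(x,y))^\gamma. \tag{8}$$

Let $p\in\Pi_n$ be nonnegative at every key, and let $p_-$ be its negative part. We bound the three terms of
$$\eta_N(p)=\tau(|p|g)-2\tau(p_-g)+\beta(\mu_N-\mu)(p) \tag{9}$$
uniformly over such $p$.

**The main term.** By (5), for $t\le1$ the region $\rho(\cdot,Z)\le t/n$ contributes at most $Ct^d\|p\|_w$ to $\|p\|_w$. Fix $t$ so that this is at most half. Outside that region, $g\ge cn^{-\gamma}w$. Therefore
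$$\tau(|p|g)\ge c_1n^{-\gamma}\|p\|_w. \tag{10}$$

**The negative part.** By (7), w.h.p. $nh\le C\delta^{1/d}\le1$. If $x'$ is the key nearest to $x$, the reproducing property and (4) give
$$p_-(x)\le|p(x)-p(x')|\le C_s\,nh\int n^d(1+n\rho(x,y))^{-s}|p(y)|\,d\tau(y).$$
Take $s=d+1+\gamma$, multiply by $g(x)$ and integrate. By (8),
$$\tau(p_-g)\le C\delta^{1/d}n^{-\gamma}\|p\|_w. \tag{11}$$

**The sampling noise.** Put $\zeta(y)=(\mu_N-\mu)(L_n(\cdot,y))$ and $T=\sup|\zeta|/w$. Then
$$|(\mu_N-\mu)(p)|=|\tau(p\zeta)|\le T\|p\|_w. \tag{12}$$
Since $L_{2n}$ reproduces $\zeta$, estimates (4) and (8) give
$$\frac{|\zeta(y)|}{w(y)}\le C\int(1+n\rho(y,z))^{-d-1}\,\frac{|\zeta(z)|}{w(z)}\,n^d\,d\tau(z).$$
The first factor in the integral is at most one and has bounded integral against $n^d\tau$. By Hölder's inequality, $T^q\le C^qn^d\tau(|\zeta|^qw^{-q})$ for all $q\ge2$, with $C$ independent of $q$.

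Each $\zeta(z)$ is a sum of independent centered variables bounded by $Cn^d/N$, with total variance at most $Cn^d/N$. The moment form of Bernstein's inequality yields
$$(\mathbb ET^q)^{1/q}\le C\big(n^d\tau(w^{-q})\big)^{1/q}\Big(\sqrt{\frac{qn^d}N}+\frac{qn^d}N\Big).$$
If $\gamma=0$, take $q=\log N$. The right side is at most $C\sqrt\delta$, so $T\le eC\sqrt\delta$ with probability at least $1-1/N$. If $\gamma>0$, take $q=2+(d+1)/\gamma$. Then $n^d\tau(w^{-q})\le C$, so $\mathbb E[n^\gamma T]\le C\sqrt\delta$.

For small $\delta$, it follows that $\beta n^\gamma T\le c_1/4$ with probability $1-o(1)$ if $\gamma=0$, and with probability at least $1-C\sqrt\delta$ if $\gamma>0$.

**Counting atoms.** On these events, (9)–(12) give, for small $\delta$,
$$\eta_N(p)\ge\tfrac12c_1n^{-\gamma}\|p\|_1\quad\text{for all }p\in\Pi_n\text{ nonnegative at the keys}. \tag{13}$$
By Farkas' lemma, $\eta_N$ agrees on $\Pi_n$ with a nonnegative measure on the keys. This measure has mass one because $1\in\Pi_n$. Optimality of $\nu_N$ and Lemma 1(b) give
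$$R_N\le n^{-n/3}. \tag{14}$$

Let $l=\lfloor n/8\rfloor$, and suppose $K_N<\dim\Pi_l$. Then some $p\in\Pi_l$ with $\|p\|_2=1$ vanishes on $\operatorname{supp}\nu_N$. By (5), $\|p^2\|_2\le Cn^d$. Applying (13) and Lemma 1(c) to $p^2\in\Pi_{2l}$ gives
$$\tfrac12c_1n^{-\gamma}\le(\eta_N-\nu_N)(p^2)\le Cn^d\,n^{n/4}\,n^{-n/3},$$
which is false for large $n$. Hence $K_N\ge cn^d$. Fixing $\delta$ proves the lower bound in part 1. Taking $\delta$ arbitrarily small proves it in part 2. ∎

## C Upper Bounds below and at the Threshold

We construct the polynomial required by Lemma 4. For $m=\lfloor n/4\rfloor$, set
$$J_{n,y}=\big(L_m(\cdot,y)/L_m(y,y)\big)^2\in\Pi_n.$$
We have $|L_m(x,y)|\le L_m(y,y)\asymp n^d$. By the gradient bound in (4), $J_{n,y}\ge1/2$ within distance $c/n$ of $y$. Thus
$$0\le J_{n,y}\le\min\{1,\,C_s(1+n\rho(\cdot,y))^{-s}\},\qquad \tau(J_{n,y})\asymp\tau(J_{n,y}^2)\asymp n^{-d}. \tag{15}$$

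**Proof of the upper bound in part 1.** Choose $r=c(\log N/N)^{1/d}$ so that every cap of radius $r$ has $\mu$-mass at most $(\log N)/(4N)$. Fix at least $cN/\log N$ disjoint caps of this radius. Each contains no key with probability at least $N^{-1/2}$. These events are pairwise negatively correlated, since $(1-p-p')^N\le(1-p)^N(1-p')^N$. By Chebyshev's inequality, w.h.p. one of the caps is empty. Call its center $y$.

A Chernoff bound and a union bound show that w.h.p. each cap of radius $r$ centered on a fixed maximal $r$-separated set contains at most $C\log N$ keys. By covering, every cap of radius $r'\ge r$ then has $\mu_N$-mass at most $C(r')^d$.

Let $n=\lceil A/r\rceil$. Summing (15) over dyadic shells about $y$ gives
$$\mu_N(J_{n,y})\le C\sum_{i\ge0}(2^{i+1}r)^d(2^inr)^{-d-1}\le\frac CA\,n^{-d}.$$
For a large constant $A$, it follows that
$$\eta_N(J_{n,y})=\beta\mu_N(J_{n,y})-(\beta-1)\tau(J_{n,y})\le-cn^{-d}\le-1/N.$$
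Since $\log N/\log n$ is bounded, Lemma 4 gives $K_N\le CN/\log N$. ∎

**Proof of the upper bounds in part 2.** Fix an integer $I$ and a large number $A$. Define degrees $n_i$, polynomials $J_i\in\Pi_{n_i}$ and numbers $b_i$, for $1\le i\le I$, as follows.

- If $f-\varepsilon\asymp\rho(\cdot,Z)^\gamma$, pick $z\in Z$. Set $n_i=\lceil A^iN^{1/(d+2\gamma)}\rceil$, $J_i=J_{n_i,z}$ and $b_i=n_i^{-d}$. By (15), $\eta(J_i)\le Cn_i^{-d-\gamma}$.
- If $f=\varepsilon$ on a cap with center $z$, set $n_i=\lceil A^i\log N\rceil$, $J_i(x)=((1+x\cdot z)/2)^{n_i}$ and $b_i=n_i^{-d/2}$. Since $g=0$ on the cap, $\eta(J_i)\le e^{-cn_i}$.

In both cases $0\le J_i\le1$ and $\tau(J_i)\asymp\tau(J_i^2)\asymp b_i\to0$. Since $\varepsilon\le f\le C$,
$$s_i^2:=\operatorname{Var}\mu_N(J_i)\asymp b_i/N,\qquad Ns_i\to\infty.$$
The implied constants do not depend on $A$ or $I$. For large $A$ we have $\eta(J_i)\le s_i$. Indeed, in the first case $\eta(J_i)/s_i\le CA^{-(d+2\gamma)/2}$, and in the second $\eta(J_i)\le N^{-cA}\le1/N$.

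Let $Y_i=(\mu_N-\mu)(J_i)/s_i$. For $i<j$, the bound $|\operatorname{Cov}_\mu(J_i,J_j)|\le\mu(J_j)$ gives
$$|\mathbb EY_iY_j|\le C(b_j/b_i)^{1/2}\le CA^{-d/4}.$$
The summands of $Y_i$ are bounded by $1/(Ns_i)\to0$. By the multivariate Lindeberg theorem, every subsequential limit of $(Y_1,\dots,Y_I)$ is a centered Gaussian vector with unit variances and correlations at most $CA^{-d/4}$ in absolute value. Therefore, with $G$ standard normal,
$$\limsup_{A\to\infty}\ \limsup_{N\to\infty}\ \mathbb P(\text{all }Y_i>-2)\le\mathbb P(G>-2)^I.$$

Given $\delta>0$, choose $I$ and then $A$ so that, for large $N$, some $Y_i\le-2$ with probability at least $1-\delta$. For that index,
$$\eta_N(J_i)=\eta(J_i)+\beta s_iY_i\le-s_i\le-1/N.$$
Apply Lemma 4 with $n=n_I$. In the first case, $K_N=O_P(N^{d/(d+2\gamma)})$. In the second, $K_N=O_P((\log^2N/\log\log N)^d)$, so w.h.p. $K_N\le(\log N)^{2d}$. ∎

## D Upper Bounds above the Threshold and for the Joint Weights

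**Lemma 5.** *Let $M$ be $\mathbb S^d$, $\mathbb R^D\times\mathbb S^d$ or $\mathbb R^D$, and let $m=\dim M$. Fix a compact set $E\subset M$ and $c_0>0$. Let $\mathcal F$ consist of the functions $U=\lambda-\Phi\xi$, with $\xi$ a signed measure on $M$, such that $|\lambda|,|\xi|\le2\beta$ and $\sup_E|U|\ge c_0$. For $N$ i.i.d. points with a bounded density on $M$, w.h.p. no $U\in\mathcal F$ vanishes at more than $C(\log N)^{m-1}$ sample points in $E$.*

*Proof.* Members of $\mathcal F$ extend to entire functions on the complexified ambient space, bounded by $2\beta(1+e^{a|\operatorname{Im}z|^2/2})$. By Montel's theorem, their closure $\overline{\mathcal F}$ under locally uniform convergence is compact. Every member of $\overline{\mathcal F}$ has $\sup_E|U|\ge c_0$. Since $M$ is connected, none vanishes on a nonempty open subset of $M$.

Fix $(U_0,x_0)\in\overline{\mathcal F}\times E$. Choose real analytic coordinates $(y,t)\in\mathbb R^{m-1}\times\mathbb R$ centered at $x_0$, rotated so that $U_0(0,\cdot)\not\equiv0$. Extend the parametrization holomorphically. Choose small $r,r'>0$ such that $U_0$ has no zero on the complex set $\{\max_i|y_i|\le r',\ |t|=r\}$.

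By Rouché's theorem, there is a neighborhood $O$ of $U_0$ such that $U(y,\cdot)$ has the same number $Q$ of zeros in $|t|<r$ for all $U\in O$ and all $y$ in this polydisc. Let $B$ be the real box $\{\max_i|y_i|<r'/2,\ |t|<r\}$. If $Q=0$, no $U\in O$ vanishes in $B$. Otherwise, these zeros are the roots of the Weierstrass polynomial
$$W(y,t)=t^Q+\sum_{i<Q}a_i(y)t^i.$$
Its coefficients are holomorphic on the polydisc, real for real $y$, and bounded by $(1+r)^Q$.

Replace each $a_i$ by its Taylor polynomial of degree $\lceil C\log N\rceil$. By Cauchy's estimates, the resulting polynomial $P$ satisfies $|P-W|\le N^{-3Q}$ on $B$, with $C$ uniform over $O$. The zeros of $U$ in $B$ thus lie in $B\cap\{|P|\le N^{-3Q}\}$.

Since $P$ is monic of degree $Q$ in $t$, each section of this set at fixed $y$ has length at most $2QN^{-3}$. The set therefore has probability at most $N^{-2}$. Also, $P$ lies in a fixed space of dimension at most $C(\log N)^{m-1}$. Lemma 3 gives the required bound in $B$, simultaneously for all $U\in O$. Finitely many sets $O\times B$ cover $\overline{\mathcal F}\times E$, which completes the proof. ∎

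**Proof of Theorem 1, part 3.** For $\beta>\beta_c$, the measure $\eta$ is not nonnegative. The probability measures on $\mathbb S^d$ form a compact set for $\|\cdot\|$, so their distance $R$ from $\eta$ is positive. Since $R_N\ge R-\beta\|\mu_N-\mu\|$, Proposition 1 gives a constant $c_0>0$ such that w.h.p.
$$\|U_N\|_\infty\ge c_0. \tag{16}$$
Apply Lemma 5 with $E=M=\mathbb S^d$. ∎

**Proof of Theorem 3.** In this proof, $\mu$, $\mu_N$ and $\nu_N$ refer to the sample in $M=\mathbb R^D\times\mathbb S^d$ or $M=\mathbb R^D$. Set
$$\xi=\beta\mu_N-\nu_N,\qquad\lambda=\langle\xi,\nu_N\rangle,\qquad U=\lambda-\Phi\xi.$$
As in Proposition 1, $U$ is nonnegative on the sample and zero on $\operatorname{supp}\nu_N$. Hence
$$0\le\xi(U)=(\beta-1)\lambda-\|\xi\|^2.$$

Choose $s>\sigma$ so large that $\varphi(z)=e^{-|z|^2/2s^2}$ satisfies $\beta\mu(\varphi)>1$. We have $\varphi=\Phi\xi_0$, where $\xi_0$ is a multiple of a Gaussian measure on the ambient space. Thus w.h.p.
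$$\|\xi\|\,\|\xi_0\|\ge\xi(\varphi)\ge\beta\mu_N(\varphi)-1\ge c,$$
and consequently $\lambda\ge\lambda_0$ for a constant $\lambda_0>0$.

Now $U\ge\lambda_0-\beta\Phi\mu-\beta\|\mu_N-\mu\|$, and $\Phi\mu$ vanishes at infinity. So w.h.p. $U\ge\lambda_0/2$ outside a fixed compact set $E_0\subset M$, and in particular $\operatorname{supp}\nu_N\subset E_0$. Apply Lemma 5 with $c_0=\lambda_0/2$, taking $E$ to be $E_0$ together with one point of $M\setminus E_0$. ∎

## E Proof of Theorem 2

Write $\Lambda=\log N/\log\log N$. Away from the two poles, use coordinates $x=(x',\cos\theta)$ with $x'=u\sin\theta$, where $u\in\mathbb S^{d-1}$ and $0<\theta<\pi$.

Let $\nu_*$ be the probability measure on $\mathbb S^d$ nearest to $\eta$ in $\|\cdot\|$. It is unique, so it is invariant under orthogonal transformations of $x'$.

**Convergence to $\nu_*$.** Moving each point to its nearest key changes $\nu_*$ by at most $h/\sigma$ in norm, because $\|\delta_x-\delta_y\|\le|x-y|/\sigma$. By optimality of $\nu_N$,
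$$\|\eta-\nu_N\|\le\|\eta-\nu_*\|+h/\sigma+2\|\eta_N-\eta\|.$$
Projection onto a convex set gives $\|\nu_N-\nu_*\|^2\le\|\eta-\nu_N\|^2-\|\eta-\nu_*\|^2$. Together with (7), this shows that w.h.p.
$$\|\nu_N-\nu_*\|+\|\eta_N-\eta\|\le N^{-b},\qquad b=\frac1{5d}. \tag{17}$$

**Lower bound.** The measure $\eta_c=\beta_c\mu-(\beta_c-1)\tau$ is an absolutely continuous probability measure. Projection is nonexpansive, so $\|\nu_*-\eta_c\|\le\|\eta-\eta_c\|\to0$ as $\beta\downarrow\beta_c$. By Lemma 1(c), $\nu_*(|x'|^2)\to\eta_c(|x'|^2)>0$. Choose $\beta_1$ so that $m_2:=\nu_*(|x'|^2)>0$ for all $\beta\in(\beta_c,\beta_1)$.

Let $l=\lfloor b\Lambda/3\rfloor$. Homogeneous polynomials of degree $l$ in $x'$ form a space of dimension $\binom{l+d-1}{d-1}\asymp\Lambda^{d-1}$. If $K_N$ is smaller than this dimension, some nonzero such polynomial $p$ vanishes on $\operatorname{supp}\nu_N$. Normalize it to have mean square one on $\mathbb S^{d-1}$, so that $\|p\|_2\le1$. Jensen's inequality, the invariance of $\nu_*$, Lemma 1(c), (5) and (17) give
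$$m_2^{\,l}\le\nu_*(|x'|^{2l})=(\nu_*-\nu_N)(p^2)\le Cl^d(2l)^{2l}N^{-b}=N^{-b/3+o(1)}.$$
The left side is $N^{-o(1)}$, a contradiction.

**Upper bound.** Let $U_*=\langle\eta-\nu_*,\nu_*\rangle-\Phi(\eta-\nu_*)$. It is not identically zero on the sphere, since $(\eta-\nu_*)(U_*)=-\|\eta-\nu_*\|^2<0$. It is an analytic function of $\theta$ alone, so it has finitely many zeros $\theta_i\in[0,\pi]$, each of finite order. By (17), $\|U_N-U_*\|_\infty\le CN^{-b}$. Hence, for some $b'>0$, w.h.p. all zeros of $U_N$ lie in the deterministic bands
$$B_i=\{|\theta-\theta_i|\le N^{-b'}\}.$$

By (6) and (16), there is a constant $A$ such that w.h.p. $\mu\{|U_N|\le4N^{-A}\}\le N^{-2}$. By Lemma 1(a), some $P\in\Pi_n$ with $n=\lceil C\Lambda\rceil$ satisfies $\|U_N-P\|_\infty\le N^{-A}$.

For fixed $u$, $P$ is a trigonometric polynomial of degree at most $n$ in $\theta$, bounded by $4\beta+1$. Bernstein's derivative inequality gives $|\partial_\theta^jP|\le Cn^j$. Fix an integer $j>A/b'$, and let
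$$P_i(\theta,u)=\sum_{l<j}\frac{(\theta-\theta_i)^l}{l!}\,\partial_\theta^lP(\theta_i,u).$$
On $B_i$ we have $|P-P_i|\le C(nN^{-b'})^j\le N^{-A}$. Therefore
$$B_i\cap\{U_N=0\}\subset B_i\cap\{|P_i|\le2N^{-A}\}\subset\{|U_N|\le4N^{-A}\}.$$
Each coefficient $\partial_\theta^lP(\theta_i,\cdot)$ is a polynomial of degree at most $n$ on $\mathbb S^{d-1}$. Thus $P_i$ lies in a fixed space of dimension at most $Cjn^{d-1}$. Applying Lemma 3 to each band gives $K_N\le C\Lambda^{d-1}$. ∎

## F Proof of Proposition 2

**Part 1.** The expression equals $|\Phi(\nu_N-\eta_N)(q)|$, which is at most $R_N$. Apply (14) with $n\asymp(N/\log N)^{1/d}$, noting that $n\log n\ge cN^{1/d}$.

**Part 2.** The function $\varphi=g/f$ takes values in $[0,\beta]$, and $\varphi\mu=\eta$. Hence $\mathbb E\|\varphi\mu_N-\eta\|^2\le\beta^2/N$ and $\mu_N(\varphi)=1+O_P(N^{-1/2})$. The probability measure $\nu=\varphi\mu_N/\mu_N(\varphi)$ therefore satisfies $\|\eta_N-\nu\|^2=O_P(1/N)$. By Proposition 1, its weights are w.h.p. $(\log N)/N$-optimal. They are also w.h.p. at most $2\beta/N$.

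**Part 3.** If $\nu$ is $t$-optimal, (3) gives $\nu(U_N)\le t/2$. Since $U_N\ge0$ at the keys, $\nu$ gives weight at least $1-\sqrt t$ to the keys with $U_N\le\sqrt t$.

The fraction of such keys is at most $\mu_N(\psi)$, where $\psi=\min\{1,(2-|U_N|/\sqrt t)_+\}$. This function is $C/\sqrt t$-Lipschitz. Since $\mu_N\to\mu$ almost surely in the Wasserstein distance $W_1$,
$$\mu_N(\psi)\le\mu\{|U_N|\le2\sqrt t\}+o_P(1).$$
The claim follows from (6) and (16), after renaming $C$ and $\alpha$. ∎
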